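\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{^{\top}}

\title{Incremental Adaptive Dynamic Programming with a Guessed Input Matrix:
Sharp Cost and Stability Bounds, and Global Convergence for Linear Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incremental adaptive dynamic programming (IADP) replaces an unknown plant by its measured closed-loop velocity and a guessed constant input matrix $\bar g$. A penalty on control increments is meant to absorb the error of the guess. This paper asks what the method learns and how good the guess must be. We assume zero delay, no disturbance, an exact critic, and a true input matrix $\bar g(I+E)$.
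For nonlinear plants with smooth value functions, one number $\kappa$ governs both cost and stability; if $\|E\|\le c<1/2$, one can take $\kappa=c^2/(1-2c)$. A stationary policy costs at most $1+\kappa$ times the optimum (under saturation, for diagonal $E$). Without saturation, a penalty weight of at least $\kappa$ makes every update stabilizing. Neither constant can be lowered.
For stabilizable linear plants without saturation, repeatedly solving the unpenalized incremental problem contracts the distance to the stationary gain by the factor $2c$, from every initial gain and in every dimension. For each $c\ge1/2$ convergence fails on some plant. If the plant is also controllable and $E$ is symmetric with $E\succ-I/2$, an explicit penalty gives global convergence through stabilizing policies, however large $E$ is. This penalty depends only on the state dimension and on bounds for $E$. The same holds for the policy iteration form of the method from any stabilizing gain.
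\end{abstract}

\section{Introduction}
Policy iteration \cite{kleinman} can evaluate a policy from data alone, but its improvement step needs the input matrix \cite{vrabie}. Off-policy methods recover the missing information from exploratory inputs \cite{jiang}, and incremental methods identify a local model online \cite{zhou}. Li, Wang, Liu, Liu and Buss \cite{li} proposed a cheaper alternative, called IADP. Following time delay estimation (TDE) \cite{hsia,youcef}, they predict the effect of a control increment $\Delta u$ with a constant guess $\bar g$ that is never corrected. To attenuate the resulting error, they add $\bar c^2\|\Delta u\|^2$ to the running cost. They establish ultimate boundedness. They do not compare the learned policy with the optimal policy of the true plant.

The incremental model contains the measured response to the policy in use, so it changes whenever that policy changes. Learning is thus a fixed point iteration, and the error in $\bar g$ is fed back through it. This raises the question studied here: \emph{does this iteration converge, what does its limit cost, and what does the penalty achieve?} The classical TDE condition is $\|\bar g^+g-I\|<1$ \cite{hsia,youcef}. We show that it is not enough for learning, where the threshold is $1/2$.

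The closest earlier work concerns learning control with an inaccurate model. Abbeel, Quigley and Ng \cite{abbeel} combine rollouts on the plant with updates computed on a model. Vemula et al.\ \cite{vemula} characterize the limit of such a scheme for finite-horizon linear quadratic problems. They bound its suboptimality by plant-dependent perturbation estimates, and leave convergence to a suitable choice of step sizes. Inexact policy iteration for the linear quadratic regulator is analyzed in \cite{pang,krauth,rodriguez}. There the tolerated error depends on the plant, and on the initial gain when the result is not local. The conclusion is convergence to a neighbourhood of the optimum. For controllers designed on a wrong model, a quadratic loss of cost is known for small errors \cite{mania}. Lin et al.\ \cite{lin} recently gave nonlinear bounds, under a condition involving the Lipschitz constant of the value gradient. Finally, $1/2$ is also the classical lower gain margin of optimal regulators \cite{safonov,glad}, and our stability estimate uses the same completion of squares. That margin concerns one fixed controller and does not address the convergence of learning.

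Our conditions involve no bound on the drift, the state weight or the initial gain. The contributions are as follows, all for the idealized setting of Section~\ref{sec:problem}.
\begin{enumerate}
\item For nonlinear plants with smooth value functions, we find the exact worst-case cost ratio of a stationary policy (Theorem~\ref{th:cost}; $E$ is diagonal if the input saturates). Without saturation, we find the smallest penalty that keeps every solution of the incremental problem stabilizing (Theorem~\ref{th:safe}). The two are $1+\kappa$ and $\kappa$ for the same $\kappa$.
\item For linear unsaturated plants, we prove global contraction of the unpenalized scheme with the sharp factor $2\|E\|$, and hence the sharp threshold $1/2$. Contraction persists for $\|E\|<1/(2+4\bar c^2)$ (Theorem~\ref{th:contract}).
\item For controllable linear unsaturated plants and symmetric $E$, which includes every single-input case, we prove that an explicit penalty gives global convergence through stabilizing gains whenever $E\succ-I/2$. If this condition fails, then on some plant no penalty gives convergence (Theorem~\ref{th:global} and Lemma~\ref{le:fixed}).
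\end{enumerate}

Section~\ref{sec:problem} formulates the iteration. Section~\ref{sec:nonlinear} treats cost and stability, and Section~\ref{sec:conv} treats convergence. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} lists what remains open.

\emph{Notations.}
$\|\cdot\|$ is the Euclidean norm of a vector and the spectral norm of a matrix. The symbols $\preceq$ and $\prec$ refer to the order of symmetric matrices, and $\bar g^+=(\bar g\T\bar g)^{-1}\bar g\T$. For $\Pi\succ0$ and $X,Z\in\mathbb R^{m\times n}$, put
\[
\langle X,Z\rangle_\Pi=\tr(X\Pi^{-1}Z\T),\qquad \|X\|_\Pi^2=\langle X,X\rangle_\Pi .
\]
Then $\|EX\|_\Pi\le\|E\|\,\|X\|_\Pi$, and $0\prec P\preceq t\Pi$ implies $\|X\|_\Pi^2\le t\|X\|_P^2$.

\section{Problem formulation}\label{sec:problem}
Consider the plant
\begin{equation}\label{sys}
\dot x=f(x)+g(x)u,\qquad g(x)=\bar g\,(I+E(x)),
\end{equation}
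with $x\in\mathbb R^n$, $u\in\mathbb R^m$, locally Lipschitz $f$ and $E$, and $f(0)=0$. The known constant matrix $\bar g$ has full column rank. Thus the input directions are known, while $f$ and the mismatch $E=\bar g^+g-I$ are not. As in \cite{li,abu}, the cost is
\[
J(x,u)=\int_0^\infty\big(x\T Qx+\W(u)\big)\,dt,\qquad
\W(u)=2\sum_{j=1}^m\int_0^{u_j}\beta\tanh^{-1}(s/\beta)\,ds ,
\]
with $Q\succ0$ and $|u_j|\le\beta$. The unsaturated case $\beta=\infty$ means $\W(u)=\|u\|^2$. Let $J^*(x)$ be the infimum of the cost over all controls that steer \eqref{sys} from $x$ to the origin asymptotically.

\subsection{Incremental dynamics}
Let $u_0(x)$ be the locally Lipschitz feedback in use, with $u_0(0)=0$. We take the delay to be zero, so the measured velocity is $\dot x_0(x)=f(x)+g(x)u_0(x)$. For $u=u_0+\Delta u$ the plant becomes
\begin{equation}\label{incr}
\dot x=\dot x_0(x)+\bar g\,\Delta u+\bar g\,E(x)\Delta u .
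\end{equation}
The incremental model omits the last term, in which $E\Delta u$ is the TDE error. Write $H=I+E+E\T$.

\begin{assumption}\label{as}
There is a constant $\kappa>0$ with $E(x)\T E(x)\preceq\kappa H(x)$ for all $x$.
\end{assumption}

\begin{lemma}\label{le:kappa}
Assumption~\ref{as} is equivalent to $EE\T\preceq\kappa H$, and it implies $H\succ0$. If $\|E\|\le c$ with $0<c<1/2$, it holds with $\kappa=c^2/(1-2c)$. For symmetric $E$, it says that each eigenvalue $e$ satisfies $e>-1/2$ and $e^2/(1+2e)\le\kappa$.
\end{lemma}
\begin{proof}
Both matrix inequalities say that $\|E-\kappa I\|^2\le\kappa(1+\kappa)$. If $v\T Hv\le0$, the assumption gives $Ev=0$. Then $v\T Hv=\|v\|^2$, so $v=0$. The remaining claims follow from $H\succeq(1-2c)I$ and from diagonalization.
\end{proof}

\subsection{Problem transformation to a fixed point iteration}
Put $\rho=\bar c^2\ge0$. The Hamiltonian of the incremental problem of \cite{li} is
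\[
\mathcal H(x,u,\nabla V)=x\T Qx+\W(u)+\rho\|u-u_0\|^2+\nabla V\T\big(\dot x_0+\bar g(u-u_0)\big).
\]
We consider two exact critics.
\begin{itemize}
\item \textbf{Scheme D} (dynamic programming) solves the incremental problem: $\min_u\mathcal H(x,u,\nabla V)=0$.
\item \textbf{Scheme P} (policy iteration) evaluates the policy in use: $\mathcal H(x,u_0,\nabla V)=0$.
\end{itemize}
In both schemes the next policy $u_+$ minimizes $\mathcal H$, that is,
\begin{equation}\label{improve}
\nabla\W(u_+)+2\rho(u_+-u_0)=-\bar g\T\nabla V .
\end{equation}
Then $u_+$ replaces $u_0$ and the step is repeated. Scheme D idealizes Problem~2 of \cite{li}, and Scheme P idealizes a critic fitted to data from the current policy. Throughout, a \emph{value function} is $C^2$, positive definite and radially unbounded. For nonlinear plants its existence is a hypothesis. For linear plants it follows from Riccati theory.

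\begin{definition}
A value function $V$ and a policy $u$ form a stationary pair if $u_0=u$ gives $u_+=u$. For both schemes and every $\rho$, this means
\begin{equation}\label{stat}
u=-\beta\tanh\Big(\frac{\bar g\T\nabla V}{2\beta}\Big),\qquad
x\T Qx+\W(u)+\nabla V\T(f+gu)=0,
\end{equation}
with $u=-\bar g\T\nabla V/2$ if $\beta=\infty$.
\end{definition}

\begin{remark}\label{re:closed}
The closed-form control of \cite{li} is \eqref{improve} without the derivative of the penalty. We use the exact minimizer. The two coincide for $\rho=0$, and they have the same stationary pairs for every $\rho$. Remark~\ref{re:literal} treats the other version.
\end{remark}

The penalty does not appear in \eqref{stat}, so it cannot reduce the bias caused by $\bar g$. It affects only the way the limit is approached.

\begin{problem}\label{pr}
In terms of the mismatch $E$, bound the cost of a stationary policy, find the penalty that keeps all updates stabilizing, and decide when the iteration converges.
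\end{problem}

\section{Cost and stability for nonlinear plants}\label{sec:nonlinear}
\subsection{Cost of a stationary policy}
\begin{theorem}\label{th:cost}
Let Assumption~\ref{as} hold, and let either $\beta=\infty$ or $E(x)$ be diagonal. If $(V,u)$ is a stationary pair, then $u$ is globally asymptotically stabilizing and
\[
J^*(x)\le J(x,u)=V(x)\le(1+\kappa)J^*(x)\qquad\text{for all }x.
\]
For every $\kappa>0$ and $\beta\in(0,\infty]$, the factor $1+\kappa$ is the best possible, already for $n=m=1$.
\end{theorem}
\begin{proof}
By \eqref{stat}, $\dot V=-x\T Qx-\W(u)$ along the closed loop. This gives stability and $V=J(\cdot,u)\ge J^*$.

Let $s=-\bar g\T\nabla V$. The convex conjugate of $\W$ is $\W^*(s)=2\beta^2\sum_j\log\cosh(s_j/2\beta)$, or $\|s\|^2/4$ if $\beta=\infty$. We have $u=\nabla\W^*(s)$ and $\W(u)=s\T u-\W^*(s)$. Hence \eqref{stat} reads
\[
x\T Qx+\nabla V\T f=h,\qquad h:=\W^*(s)+s\T E\,\nabla\W^*(s).
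\]
We claim that, with $C=1+\kappa$,
\begin{equation}\label{key}
h\ge C\,\W^*\big((I+E)\T s/C\big).
\end{equation}
If $\beta=\infty$, then $h=s\T Hs/4$, and \eqref{key} follows from $(I+E)(I+E)\T=H+EE\T\preceq CH$.

If $\beta<\infty$, we treat each coordinate separately. Let $e$ be a diagonal entry of $E$, and put $C_e=(1+e)^2/(1+2e)\le C$ and $a=(1+e)/C_e>0$. The function
\[
\phi(y)=\log\cosh y+e\,y\tanh y-C_e\log\cosh(ay)
\]
is even and vanishes at $0$. Since $e=(1+e)(a-1)$,
\[
\phi'(y)=(1+e)\big[\tanh y+(ay-y)\tanh'y-\tanh(ay)\big]\ge0\qquad(y\ge0),
\]
because $\tanh$ is concave on $[0,\infty)$. So $\phi\ge0$. By convexity, $C\log\cosh(z/C)$ is nonincreasing in $C$. This proves \eqref{key}.

Now let $v(\cdot)$ be any control that steers $x$ to the origin. By \eqref{key} and Fenchel's inequality,
\[
\dot V=-x\T Qx+h-s\T(I+E)v\ge-x\T Qx-C\,\W(v).
\]
Integration gives $V(x)\le C\,J(x,v)$.

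For sharpness, choose $c\in(0,1/2)$ with $c^2/(1-2c)=\kappa$. Take $\bar g=1$, $E=-c$, $Q=\varepsilon<1-2c$, $V=x^2$, and $u$ as in \eqref{stat}. The drift
\[
f(x)=-(1-c)u(x)-\frac{\varepsilon x^2+\W(u(x))}{2x}
\]
is smooth and makes $(V,u)$ stationary. Its slope at $0$ is $a_0=(1-2c-\varepsilon)/2>0$. As $x\to0$, the feedback $v=-2a_0x/(1-c)$ is feasible and has cost
\[
\Big(\frac{\varepsilon}{2a_0}+\frac{2a_0}{(1-c)^2}\Big)x^2\,(1+o(1)).
\]
As $\varepsilon\to0$, the coefficient tends to $(1-2c)/(1-c)^2=1/(1+\kappa)$.
\end{proof}

\subsection{The smallest stabilizing penalty}
\begin{theorem}\label{th:safe}
Let $\beta=\infty$.
\begin{enumerate}
\item[(a)] Let Assumption~\ref{as} hold and $\rho\ge\kappa$. If a step of either scheme produces a value function $V$ and a policy $u_+$, then along the true plant under $u_+$,
\begin{equation}\label{decrease}
\dot V\le-x\T Qx-(1-\kappa/\rho)\|u_+\|^2 .
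\end{equation}
In particular, $u_+$ is globally asymptotically stabilizing.
\item[(b)] Let $0<c<1$ and $\rho(1-2c)<c^2$. There is a linear plant with $n=m=2$ and $E=-cI$ on which Scheme D maps a stabilizing policy to a destabilizing one.
\end{enumerate}
Thus, for Scheme D and the class $\|E\|\le c$, the smallest stabilizing penalty is $\bar c=c/\sqrt{1-2c}$ if $c<1/2$, and there is none if $c\ge1/2$.
\end{theorem}
\begin{proof}
(a) In both schemes $\mathcal H(x,u_+,\nabla V)\le0$. Put $\Delta u=u_+-u_0$. By \eqref{improve}, $\bar g\T\nabla V=-2(u_++\rho\Delta u)$. Then \eqref{incr} gives
\begin{align*}
\dot V&\le-x\T Qx-\|u_+\|^2-2u_+\T E\Delta u-\rho\,\Delta u\T H\Delta u\\
&\le-x\T Qx-\|u_+\|^2+2\|u_+\|\|E\Delta u\|-(\rho/\kappa)\|E\Delta u\|^2 .
\end{align*}
Maximizing over $\|E\Delta u\|$ yields \eqref{decrease}.

(b) Put $b=c+\rho$ and $\delta=c^2-\rho(1-2c)\in(0,b]$. For $t,d>0$ to be chosen, let
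\[
D=\begin{bmatrix}1&-t\\0&d\end{bmatrix},\quad
Z=\begin{bmatrix}0&(b+1)t\\0&0\end{bmatrix},\quad
\bar g\T=Z+bD=\begin{bmatrix}b&t\\0&bd\end{bmatrix},\quad Q=\tfrac\delta2I .
\]
Set $K_1=Z+cD$ and $K_0=K_1-D$. Let $A_1$ be the upper triangular matrix with
\[
A_1+A_1\T=\delta D\T D-Z\T Z-Q,
\]
and take $f(x)=(A_1+(1-c)\bar gK_1)x$. The true closed loop under $-K_1x$ is $A_1$. It has the unstable eigenvalue $\delta/4$. The true closed loop under $u_0=-K_0x$ is
\[
A_0=A_1+(1-c)\bar gD=
\begin{bmatrix}\alpha&-(\delta+(1-c)b)t\\(1-c)t&\alpha_1d^2-\alpha_2t^2-\delta/4\end{bmatrix},
\]
where
\[
\alpha=\tfrac\delta4+(1-c)b,\qquad \alpha_1=\tfrac\delta2+(1-c)b,\qquad \alpha_2=\tfrac12\big((b+1)^2-\delta\big)+1-c
\]
are positive. For large $t$, choose $d$ so that the last entry of $A_0$ equals $-2\alpha$. Then $\tr A_0<0$, and $\det A_0>0$ for large $t$. So $u_0$ is stabilizing.

Under $\Delta u=-Dx$, the incremental model has the matrix $\hat A=A_0-\bar gD=A_1-c\bar gD$. Expanding the definitions gives
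\[
\hat A+\hat A\T=-Q-K_1\T K_1-\rho D\T D,\qquad K_1+\rho D=\bar g\T .
\]
These are the equations of Scheme D for $V=\|x\|^2$ and $u_+=-K_1x$.
\end{proof}

\begin{remark}
At zero delay, $\bar c\ge c$ already makes $\bar c\|\Delta u\|$ an upper bound for the TDE error, which is the design rule of \cite{li}. For the exact minimizer, Theorem~\ref{th:safe} shows that this is too small by the factor $(1-2c)^{-1/2}$.
\end{remark}

\section{Convergence for linear plants}\label{sec:conv}
In this section $\beta=\infty$, $f(x)=Ax$, $E$ is constant, and $(A,\bar g)$ is stabilizable. Write $u_0=-Kx$ and $V=x\T Px$, and put
\[
M=\bar g\T P,\qquad N=M-K,\qquad \eta=\frac1{1+\rho}.
\]
One step of either scheme is
\begin{gather}
A\T P+PA+Q=M\T M+M\T EK+K\T E\T M-\vartheta N\T N,\label{step}\\
K_+=K+\eta N,\label{update}
\end{gather}
where $\vartheta=1-\eta$ in Scheme D and $\vartheta=1$ in Scheme P.

For a stabilizing $K$, let $P_K\succ0$ be its true cost matrix. Scheme P is defined for such $K$ and gives $P=P_K$. Scheme D is defined for every $K$. Indeed, it is a linear quadratic problem for the stabilizable pair $(A-gK,\bar g)$, with a running cost that is positive definite in $(x,\Delta u)$. Hence \eqref{step} has a unique solution $P\succ0$. If $K$ is stabilizing, the choice $\Delta u=0$ shows that $P\preceq P_K$. We write $K_i,P_i,M_i,N_i$ for the iterates.

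\subsection{Fixed points and a trace identity}
Define $\mathcal R(\Pi)=A\T\Pi+\Pi A+Q-\Pi\bar gH\bar g\T\Pi$.

\begin{lemma}\label{le:fixed}
If $H\succ0$, both schemes have, for every $\rho$, the unique fixed point $K_\infty=\bar g\T P_\infty$, where $P_\infty\succ0$ solves $\mathcal R(P_\infty)=0$. This gain is stabilizing. If $H$ is not positive definite, then on the plant $A=\bar g=Q=I$ no sequence of iterates of either scheme converges, for any $\rho$.
\end{lemma}
\begin{proof}
A fixed point has $N=0$, and then \eqref{step} is $\mathcal R(P)=0$. For $H\succ0$ this standard Riccati equation has a unique positive definite solution. It can be rewritten as
\[
(A-gK_\infty)\T P_\infty+P_\infty(A-gK_\infty)=-Q-K_\infty\T K_\infty,
\]
which gives stability. On the plant $A=\bar g=Q=I$, convergence of $K_i$ forces $N_i\to0$. So $P_i=M_i$ converges to some $P\succeq0$ with $PHP=2P+I\succ0$. This implies $H\succ0$.
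\end{proof}

The usual convergence proof for policy iteration relies on $P_{i+1}\preceq P_i$, which fails when $E\ne0$. We replace it by an identity that compares a step with an arbitrary reference matrix. For $\Pi\succ0$, define the affine function
\[
\ell_\Pi(S)=\tr\big[(S-\Pi)\,\Pi^{-1}\mathcal R(\Pi)\,\Pi^{-1}\big].
\]
The drift $A$ will enter only through $\ell_\Pi$. Note that $\ell_\Pi(\Pi)=0$, and that $\ell_{P_\infty}$ vanishes identically.

\begin{lemma}\label{le:trace}
Let $P\succ0$ and $K$ satisfy \eqref{step}, and let $\Pi\succ0$. Put $\tilde P=P-\Pi$, $\tilde M=M-\bar g\T\Pi$ and $\tilde K=K-\bar g\T\Pi$. Then
\begin{equation}\label{identity}
\ell_\Pi(P)=\|\tilde M\|_\Pi^2+2\langle\tilde M,E\tilde K\rangle_\Pi
-\vartheta\|N\|_\Pi^2+\vartheta\|N\|_P^2+q_\Pi(P),
\end{equation}
where $q_\Pi(P)=\tr(Q\Pi^{-1}\tilde PP^{-1}\tilde P\Pi^{-1})$ is nonnegative and vanishes only for $P=\Pi$.
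\end{lemma}
\begin{proof}
Let $Y=\Pi^{-1}$ and
\[
X=Y-P^{-1}=Y\tilde PY-Y\tilde PP^{-1}\tilde PY .
\]
Multiply \eqref{step} by $X$ and take the trace. Since $XP=Y\tilde P$, the left side is
\[
2\tr(Y\tilde PA)+\tr(QY\tilde PY)-q_\Pi(P)
=\ell_\Pi(P)+\tr(H\bar g\T\tilde P\bar g)-q_\Pi(P).
\]
On the right side, $PXP=\tilde PY\tilde P+\tilde P$ and $XM\T=Y\tilde M\T$ give
\begin{align*}
\tr(XM\T M)&=\|\tilde M\|_\Pi^2+\tr(\bar g\T\tilde P\bar g),\\
\tr(XM\T EK)&=\langle\tilde M,E\tilde K\rangle_\Pi+\tr(E\bar g\T\tilde P\bar g),\\
\tr(XN\T N)&=\|N\|_\Pi^2-\|N\|_P^2 .
\end{align*}
The second expression occurs twice. The terms containing $\bar g\T\tilde P\bar g$ therefore add up to $\tr(H\bar g\T\tilde P\bar g)$ and cancel. The claim about $q_\Pi$ follows from $Q\succ0$.
\end{proof}

\subsection{Global contraction under general mismatch}
\begin{theorem}\label{th:contract}
Let the plant be linear, stabilizable and unsaturated, with $\|E\|\le c<1/2$.
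\begin{enumerate}
\item[(a)] For every $K\in\mathbb R^{m\times n}$, Scheme D satisfies
\[
\|K_+-K_\infty\|_{P_\infty}\le\lambda\,\|K-K_\infty\|_{P_\infty},\qquad
\lambda=c+\sqrt{c^2+\frac{(1+2c)\rho}{1+\rho}} .
\]
Here $\lambda<1$ exactly when $c<1/(2+4\rho)$. For $\rho=0$ we have $\lambda=2c$, and no smaller constant is valid for all plants.
\item[(b)] For both schemes and every $\rho\ge0$, the gain $K_\infty$ is locally exponentially stable.
\end{enumerate}
For $c\ge1/2$, convergence fails on a plant with $E=-cI$, whatever $\rho$ is.
\end{theorem}
\begin{proof}
Take $\Pi=P_\infty$ in Lemma~\ref{le:trace}. In this proof, norms and inner products of gains carry the subscript $P_\infty$ unless shown otherwise. Since $\ell_\Pi=0$,
\begin{equation}\label{basic}
\|\tilde M\|^2+2\langle\tilde M,E\tilde K\rangle\le\vartheta\big(\|N\|^2-\|N\|_P^2\big).
\end{equation}

(a) Here $\eta+\vartheta=1$ and $\tilde K_+:=K_+-K_\infty=\eta\tilde M+\vartheta\tilde K$. By \eqref{basic},
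\begin{align*}
\|\tilde K_+\|^2&=\vartheta\|\tilde K\|^2+\eta\big(\|\tilde M\|^2-\vartheta\|N\|^2\big)\\
&\le\vartheta\|\tilde K\|^2-2\langle\tilde K_+-\vartheta\tilde K,E\tilde K\rangle\\
&\le\vartheta(1+2c)\|\tilde K\|^2+2c\|\tilde K_+\|\|\tilde K\| .
\end{align*}
Solving this quadratic inequality gives $\lambda$. The condition $\lambda<1$ is $\vartheta(1+2c)<1-2c$, that is, $4c\rho<1-2c$.

For sharpness, let $n=m=\bar g=1$. Implicit differentiation of \eqref{step} at the fixed point gives, for both schemes,
\begin{equation}\label{mult}
\frac{dK_+}{dK}=1-\eta-\frac{2\eta EK_\infty^2}{Q+K_\infty^2}.
\end{equation}
Take $\rho=0$, $E=-c$ and $A=(1-2c-Q)/2$, so that $K_\infty=1$. The derivative is $2c/(1+Q)$, and $Q$ can be arbitrarily small.

(b) Fix $c'\in(2c,1)$ and $\varepsilon>0$. For $K$ near $K_\infty$, continuity gives $P\preceq P_K\preceq(1+\varepsilon)P_\infty$. Then \eqref{basic} implies
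\[
\|\tilde M\|^2\le2c\|\tilde M\|\|\tilde K\|+\varepsilon\big(\|\tilde M\|+\|\tilde K\|\big)^2 .
\]
For small $\varepsilon$ this forces $\|\tilde M\|\le c'\|\tilde K\|$. Hence $\|\tilde K_+\|\le(1-\eta+\eta c')\|\tilde K\|$.

The last assertion is contained in Lemma~\ref{le:fixed}.
\end{proof}

For $\rho=0$ the intermediate gains need not be stabilizing, by Theorem~\ref{th:safe}(b). Theorems~\ref{th:safe} and \ref{th:contract} can be combined to avoid this. For instance, with $\bar c=1/2$ and any $\|E\|\le0.3$, Scheme D converges globally and every $K_i$ with $i\ge1$ is stabilizing.

\begin{remark}\label{re:literal}
With the closed-form control of Remark~\ref{re:closed} and $\rho<1$, solving the incremental equation gives \eqref{step} with $\vartheta=\rho$, followed by $K_+=M$. Then \eqref{basic} yields
$\|\tilde M\|^2\le2c\|\tilde M\|\|\tilde K\|+\rho(\|\tilde M\|+\|\tilde K\|)^2$.
So this version also contracts globally to $K_\infty$ when $2c+4\rho<1$.
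\end{remark}

\subsection{Global convergence under symmetric mismatch}
A large penalty destroys the estimate of Theorem~\ref{th:contract}(a), yet it is needed for stability when $c$ is close to $1/2$. For symmetric $E$ the two requirements can be reconciled, and the restriction $\|E\|<1/2$ can be replaced by $E\succ-I/2$. Let
\[
G=I+E=G\T,\qquad r_-I\preceq G\preceq r_+I,\qquad r_->\tfrac12 ,
\]
and let $\kappa$ satisfy Assumption~\ref{as}. By Lemma~\ref{le:kappa}, $\kappa$ can be computed from $r_\pm$. Put
\[
\mu=\min\{1,\,2-1/r_-\},\qquad \gamma=1-\eta\mu,\qquad [X]_\Pi^2=\langle X,GX\rangle_\Pi .
\]
Then $H=2G-I\succeq\mu G$.

\begin{theorem}\label{th:global}
Let the plant be linear, controllable and unsaturated, with $E$ symmetric as above.
\begin{enumerate}
\item[(a)] Suppose that
\begin{equation}\label{penalty}
\rho\ge2n\,r_+\,(1+2\kappa/\mu).
\end{equation}
Start Scheme D from any gain, or Scheme P from any stabilizing gain. Then every $K_i$ with $i\ge1$ is stabilizing, and $K_i\to K_\infty$. For all sufficiently large $i$,
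\begin{equation}\label{rate}
[K_{i+1}-K_\infty]_{P_\infty}^2\le\gamma\,[K_i-K_\infty]_{P_\infty}^2 .
\end{equation}
\item[(b)] If $E\preceq0$, Scheme D satisfies \eqref{rate} for every $\rho\ge0$, every $K_0$ and every $i$.
\end{enumerate}
\end{theorem}

The proof of (a) chooses the reference matrix $\Pi$ from the trajectory itself. We need $\Pi$ to be an average of the iterates, so that $\ell_\Pi$ averages to zero. We also need a fixed multiple of $\Pi$ to dominate every iterate. Maximizing a determinant achieves both. This device comes from optimal experimental design \cite{kiefer}.

\begin{proof}
Substituting $\tilde M=\tilde K+N$ in \eqref{identity} gives
\begin{equation}\label{expanded}
\ell_\Pi(P)=\langle\tilde K,H\tilde K\rangle_\Pi+2\langle N,G\tilde K\rangle_\Pi
+(1-\vartheta)\|N\|_\Pi^2+\vartheta\|N\|_P^2+q_\Pi(P).
\end{equation}
Put $\tilde K_+=K_+-\bar g\T\Pi$. Since $G$ is symmetric, \eqref{update} gives
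\[
2\langle N,G\tilde K\rangle_\Pi=\eta^{-1}\big([\tilde K_+]_\Pi^2-[\tilde K]_\Pi^2\big)-\eta[N]_\Pi^2 .
\]
Therefore
\begin{equation}\label{dissip}
\ell_\Pi(P)\ge\eta^{-1}\big([\tilde K_+]_\Pi^2-\gamma[\tilde K]_\Pi^2\big)
+\Big\{(1-\vartheta)\|N\|_\Pi^2+\vartheta\|N\|_P^2-\eta[N]_\Pi^2\Big\}.
\end{equation}
In case (b), $1-\vartheta=\eta$ and $G\preceq I$, so the term in braces is nonnegative. Taking $\Pi=P_\infty$ proves (b).

For (a), put $\Lambda=1+2\kappa/\mu$. Condition \eqref{penalty} implies $\rho>\Lambda\ge1+2\kappa$.

\emph{Step 1: running averages dominate the iterates.}
By Theorem~\ref{th:safe}(a), $K_{i+1}$ is stabilizing. Integrating \eqref{decrease} gives
\[
(1-\kappa/\rho)P_{i+1}\preceq(1-\kappa/\rho)P_{K_{i+1}}\preceq P_i .
\]
Define $S_0=P_0$ and $S_{i+1}=\gamma S_i+(1-\gamma)P_i$. We claim that $P_i\preceq\Lambda S_i$. This holds for $i=0$. If it holds for $i$, then
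\[
\Lambda S_{i+1}\succeq(1+2\kappa\eta)P_i\succeq(1+2\kappa\eta)(1-\kappa/\rho)P_{i+1}\succeq P_{i+1},
\]
where the last inequality uses $\rho\ge1+2\kappa$.

\emph{Step 2: a one-step inequality.}
For $\Pi\succ0$, put $a_i=\ell_\Pi(S_i)-\mu[K_i-\bar g\T\Pi]_\Pi^2$. We claim that
\begin{equation}\label{onestep}
S_i\preceq2n\Pi\quad\Longrightarrow\quad a_{i+1}\ge\gamma a_i .
\end{equation}
Indeed, Step 1 and \eqref{penalty} give $P_i\preceq(\rho/r_+)\Pi$. Since $\vartheta\ge\rho\eta$, it follows that
\[
\vartheta\|N_i\|_{P_i}^2\ge\eta r_+\|N_i\|_\Pi^2\ge\eta[N_i]_\Pi^2 .
\]
So the term in braces in \eqref{dissip} is nonnegative. Inserting \eqref{dissip} into
$\ell_\Pi(S_{i+1})=\gamma\ell_\Pi(S_i)+\eta\mu\,\ell_\Pi(P_i)$ proves \eqref{onestep}.

\emph{Step 3: choice of the reference matrix.}
Let $\mathcal S$ be a nonempty compact set of positive semidefinite matrices. Let $\Pi$ maximize $\log\det$ over $\frac12P_\infty+\frac12\conv\mathcal S$. Then $\Pi\succeq P_\infty/2$. The first-order optimality condition gives
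\begin{equation}\label{design}
\tr(\Pi^{-1}S)\le2n-\tr(\Pi^{-1}P_\infty)<2n\qquad(S\in\mathcal S).
\end{equation}
Because $\ell_\Pi$ is affine and $\ell_\Pi(\Pi)=0$, we have $\ell_\Pi(P_\infty)\le-\min_{\mathcal S}\ell_\Pi$. Now apply \eqref{expanded} to the pair $(P_\infty,K_\infty)$, for which $N=0$. This gives
\begin{equation}\label{anchor}
\mu\,[K_\infty-\bar g\T\Pi]_\Pi^2+q_\Pi(P_\infty)\le-\min_{S\in\mathcal S}\ell_\Pi(S).
\end{equation}

\emph{Step 4: the iterates are bounded.}
Take $\mathcal S=\{S_0,\dots,S_T\}$. Below, $C$ denotes constants independent of $T$ and $i$. By \eqref{design}, $S_i\preceq2n\Pi$ for $i\le T$. Hence \eqref{onestep} gives
\[
\ell_\Pi(S_i)\ge a_i\ge\min\{a_0,0\}\qquad(i\le T).
\]
Put $z=\|\bar g\T\Pi\|_\Pi$, so that $z^2=\tr(\bar g\T\Pi\bar g)$. By \eqref{expanded} and $\Pi\succeq P_\infty/2$,
\[
a_0\ge2\langle N_0,G(K_0-\bar g\T\Pi)\rangle_\Pi\ge-C(1+z).
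\]
Thus \eqref{anchor} yields $\|K_\infty-\bar g\T\Pi\|_\Pi^2\le C(1+z)$. Also
\[
z\le\|K_\infty-\bar g\T\Pi\|_\Pi+\sqrt2\,\|K_\infty\|_{P_\infty},
\]
so $z\le C$. Since $P_i\preceq(\rho/r_+)\Pi$ for $i\le T$ and $T$ is arbitrary, the matrices $M_i\bar g=\bar g\T P_i\bar g$ are bounded. By \eqref{update}, so are the matrices $K_i\bar g$.

Multiplying \eqref{step} by $P_i^{-1}$ and taking the trace gives
\[
\tr(QP_i^{-1})+\vartheta\|N_i\|_{P_i}^2=\tr(M_i\bar g)+2\tr(EK_i\bar g)-2\tr A\le C .
\]
Moreover $\|M_i\|_{P_i}^2=\tr(M_i\bar g)$. So $P_i^{-1}$, $\|N_i\|_{P_i}$, $\|M_i\|_{P_i}$ and $\|K_i\|_{P_i}$ are all bounded. Then \eqref{step} implies
\[
A\T P_i+P_iA+CP_i\succeq0 .
\]
Suppose that $\|P_i\|\to\infty$ along a subsequence. A limit point $Z\succeq0$ of $P_i/\|P_i\|$ along it satisfies
\[
Z\ne0,\qquad Z\bar g=0,\qquad A\T Z+ZA+CZ\succeq0 .
\]
For $v\in\ker Z$, the quadratic form of the last matrix vanishes at $v$. That matrix therefore annihilates $v$, which means $ZAv=0$. So $\ker Z$ is a proper $A$-invariant subspace containing the range of $\bar g$. This contradicts controllability. Hence $(P_i)$ and $(S_i)$ are bounded.

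\emph{Step 5: convergence.}
Apply Step 3 again, now with $\mathcal S$ the set of limit points of $(S_i)$. The inequality \eqref{design} is strict, so $S_i\preceq2n\Pi$ for all large $i$. Then \eqref{onestep} gives $\liminf a_i\ge0$, and hence $\ell_\Pi\ge0$ on $\mathcal S$. By \eqref{anchor}, $q_\Pi(P_\infty)=0$, that is, $\Pi=P_\infty$. Consequently $\ell_\Pi$ vanishes identically. The inequality $a_{i+1}\ge\gamma a_i$, valid for all large $i$, is now exactly \eqref{rate}.
\end{proof}

\section{Illustrative examples}\label{sec:examples}
\subsection{The classical TDE condition is not enough}
Let $n=m=\bar g=A=1$. For $E>-1/2$ and $Q\to0$, the derivative \eqref{mult} tends to $1-\eta(1+2E)$. So if $E>\rho+1/2$ and $Q$ is small, the fixed point of both schemes is repelling. Any penalty that works for all plants must therefore grow with $r_+$, as \eqref{penalty} does.

In the limiting case $Q=0$, Scheme P with $\rho=0$ is $K_+=K^2/(2(1+E)K-2)$. In the variable $y=1/((1+E)K)$ this is the logistic map
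\[
y_+=2(1+E)\,y\,(1-y).
\]
Stabilizing gains correspond to $0<y<1$. The TDE condition $|E|<1$ is exactly the range in which this interval is invariant. The map has an attracting fixed point in the interval for $|E|<1/2$. It undergoes period doubling at $E=1/2$ and reaches chaos before $E=1$ \cite{may}.

\subsection{Choice of the guess, and the pendulum benchmark}
Consider a single input whose gain, along a known direction, varies within $[g_-,g_+]\subset(0,\infty)$. The bound of Theorem~\ref{th:cost} is the largest value of $1/(1-(1-\bar g/g)^2)$ over this interval. It is minimized by the harmonic mean:
\[
\bar g=\frac{2g_-g_+}{g_-+g_+},\qquad 1+\kappa=\frac{(g_-+g_+)^2}{4g_-g_+}.
\]
If the gain is known within a factor of two, a stationary policy thus loses at most $12.5\%$, for any drift and any saturation level.

The pendulum of \cite{li} has $g=[0,\,0.25]\T$ and $\bar g=[0,\,0.1]\T$, so $E=3/2$ and $\kappa=9/16$. Without disturbances, any stationary policy costs at most $25/16$ times the optimum. The value $\bar c=2$ used there meets the condition of Theorem~\ref{th:safe}(a) for the unsaturated plant. For the unsaturated linearization, \eqref{penalty} reads $\bar c^2\ge85/4$. The experiment of \cite{li} that reverses the sign of $g$ has $E=-7/2$ and lies outside these guarantees.

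\section{Conclusion}\label{sec:conclusion}
In the idealized IADP iteration, the guessed input matrix determines the limit, and the penalty determines how it is approached. The mismatch index $\kappa$ is both the exact worst-case relative excess cost and the smallest penalty that keeps Scheme D stabilizing, under the hypotheses of Theorems~\ref{th:cost} and \ref{th:safe}. For linear unsaturated plants, the condition $I+E+E\T\succ0$ is necessary for convergence on all plants. For controllable plants and symmetric $E$, it is also sufficient once the penalty is large enough.

Some cases remain open. For $\|E\|<1/2$ outside the ranges of Theorems~\ref{th:contract}(a) and \ref{th:global}, we have proved only local convergence; this includes Scheme P with $\rho=0$. We do not know whether the factor $n$ in \eqref{penalty} is necessary. Convergence for nonlinear or saturated plants, a positive delay, and the gradient weight update law of \cite{li} are not covered.

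\end{document}
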